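# Limits to the Error Bound of Two-Segment Separable Programming

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A two-segment approximation of a convex separable program uses three values of each of the $n$ objective terms, and it yields an error bound that is a sum of one-variable errors. We compare this bound with the smallest one that any argument can derive from the same values. The constraints are linear equations and bounds. The breakpoints are assumed to be symmetric about an interior solution of the approximating problem, and attainable in its feasible set.

For equal spacings, the bound can be improved by a factor of at most 3 on networks and at most 4 under totally unimodular constraints. Both constants are sharp. For unequal spacings, with the original bounds at least $\sqrt{\ln n}$ spacings away, the worst-case factor lies between the orders $\log n$ and $\log^2 n$ in the totally unimodular case, and has order exactly $\sqrt n$ in general. The main tool is an extension of the $O(\log n)$ localization theorem for electrical flows from graphs to all totally unimodular matrices.

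## 1. Introduction

In [12], Meyer treats problems that include

$$\min_x\ f(x)=\sum_{i=1}^n f_i(x_i)\qquad \text{s.t.}\quad Ax=b,\quad \ell\le x\le u, \tag{1.1}$$

where each $f_i$ is convex, by interpolating $f_i$ at three breakpoints. His Corollary 2.4 bounds the error of the resulting solution by the sum of the largest interpolation errors of the individual terms. He remarks that the bound could be sharpened by taking the constraints into account, possibly at a much greater computational cost. This paper studies how much can be gained in that way, or in any other way that uses the same function values.

Let $E$ be Meyer's bound, with each interpolation error estimated as well as three values permit. Let $\Gamma$ be the largest error that actually occurs among the convex separable functions having those values. Then $\Gamma$ is the best valid bound, whatever the computational effort. Under hypotheses (2.1)–(2.3) below, which make the breakpoints symmetric and attainable, we obtain the following.

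| Matrix $A$ | Spacings | $E/\Gamma$ on every instance | $E/\Gamma$ in examples |
|---|---|---|---|
| node-arc incidence | equal | $\le 3$ | $3$ |
| totally unimodular | equal | $\le 4$ | tends to $4$ |
| totally unimodular | arbitrary | $O(\log^2 n)$ | $\Omega(\log n)$ |
| arbitrary | arbitrary | $O(\sqrt n)$ | $\Omega(\sqrt n)$ |

The last two upper bounds assume that $\ell$ and $u$ are at least $\sqrt{\ln n}$ spacings from the solution. Without this assumption they hold with an extra factor $O(\sqrt{\log n})$. Equal spacings occur at the termination of Algorithm 1 of [12]. Unequal ones arise from its general grids and from its practical rule for adjusting ranges.

Error bounds for objective approximations were developed by Geoffrion [6] and Thakur [19], and primal and dual bounds for two-segment methods are compared in [13]. Bounds from values alone for non-separable functions are given in [9, 18]. We know of no earlier result that limits, instance by instance, the possible improvement of the two-segment bound.

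The results for equal spacings follow quickly from classical covering theorems. Most of our work concerns the third row of the table. We prove that every weighted projection associated with a totally unimodular matrix has norm $O(\log n)$ after its entries are replaced by their absolute values. For graphs, Schild, Rao and Srivastava [15] obtained $O(\log^2 n)$, and Gurel-Gurevich, Nachmias and Sachdeva [7] obtained the optimal order $\log n$. From our extension we derive an analogue of Bourgain's embedding theorem [3] for all totally unimodular matrices, with distortion $O(\log^2 n)$.

Section 2 gives a formula for $\Gamma$. Sections 3 and 4 contain the upper bounds on $E/\Gamma$, and Section 5 the examples. Conclusions are drawn in Section 6, and the projection theorem is proved in the Appendix.

## 2. Error Analysis from Three Values

Let $n\ge2$, let $S$ be the feasible set of (1.1), and let $W=\{x\mid Ax=0\}$. Absolute values of vectors and matrices are taken entrywise. Unmarked norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm.

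The breakpoints of variable $i$ are $m_i-h_i,\ m_i,\ m_i+h_i$, where $h_i>0$. Let $\bar f_i$ be the two-segment interpolant, extended linearly, and let $\bar f=\sum_i\bar f_i$. We assume throughout that

(2.1) $m\in S$, and $[m-\tau h,\ m+\tau h]\subseteq[\ell,u]$ for some $\tau\ge1$;

(2.2) $m$ minimizes $\bar f$ over $S$;

(2.3) for each $i$ there is an $x^i\in W$ with $|x^i|\le h$ and $x^i_i=h_i$.

Hypothesis (2.3) says that each variable can reach its outer breakpoints within $S\cap[m-h,m+h]$. It can be arranged before the $f_i$ are evaluated, without changing that set. One removes the variables fixed by the equations and replaces each $h_i$ by $\max\{x_i\mid x\in W,\ |x|\le h\}$. Section 5 shows that the hypothesis cannot be dropped.

We translate so that $m=0$ and $f_i(0)=0$. A function $g=\sum_i g_i$ is *compatible* if each $g_i$ is convex on $[\ell_i,u_i]$ and agrees with $f_i$ at the three breakpoints. Define

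$$c_i=f_i(h_i)+f_i(-h_i)\ge0,\qquad E=\sum_i c_i,\qquad \Gamma=\sup_{g\text{ compatible}}\Big(g(0)-\inf_S g\Big).$$

The next proof shows that $c_i$ is the least bound on $\bar f_i-f_i$ that the three values justify. Thus $E$ is the best form of Corollary 2.4 of [12] for these data.

**Lemma 2.1:** $\Gamma=\sup_{x\in S}\Phi(x)$, where

$$\Phi(x)=\sum_{i:\,|x_i|<h_i}c_i\frac{|x_i|}{h_i}-\bar f(x).$$

In particular, $\Gamma\le E$.

**Proof:** If $|t|\ge h_i$, convexity gives $g_i(t)\ge\bar f_i(t)$, with equality for $g_i=\bar f_i$. If $0<t<h_i$, extrapolation of the left segment gives

$$g_i(t)\ge -f_i(-h_i)\,t/h_i=\bar f_i(t)-c_it/h_i .$$

Equality holds for the convex function that follows the left segment's line up to $t$ and then passes linearly through $(h_i,f_i(h_i))$. The case $-h_i<t<0$ is symmetric.

These choices can be made independently for each $i$, so the least compatible value at $x$ is $-\Phi(x)$. Finally, $\bar f\ge0$ on $S$ by (2.2). ∎

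Let $\psi(t)=t$ for $0\le t<1$, and $\psi(t)=-t$ for $t\ge1$. Since $\bar f_i(t)+\bar f_i(-t)=c_i|t|/h_i$, averaging $\Phi(x)$ and $\Phi(-x)$ gives the following.

**Corollary 2.2:** If $x\in W$ and $|x|\le\tau h$, then

$$\Gamma\ \ge\ \tfrac12\sum_i c_i\,\psi(|x_i|/h_i). \tag{2.4}$$

If the data are *even*, meaning that $f_i(h_i)=f_i(-h_i)$ for all $i$, then the right side equals $\Phi(x)$ for every $x$.

We therefore seek feasible directions that move all variables at once by a fair share of their spacings. A centered Gaussian vector with values in $W$ will be called *$D$-balanced* if the standard deviation of its $i$th coordinate lies in $[h_i/D,\ h_i]$ for each $i$. Put

$$\theta=\max\Big\{2,\ \sqrt{2\ln(32n)}\big/\tau\Big\}.$$

Note that $\theta=O(1)$ when $\tau\ge\sqrt{\ln n}$, and that $\theta=O(\sqrt{\log n})$ always.

**Lemma 2.3:** If a $D$-balanced vector exists, then $E\le 8\theta D\,\Gamma$.

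**Proof:** Divide the vector by $\theta$ and call the result $x$. Then $\xi_i=x_i/h_i$ has standard deviation $\sigma_i\in[1/(\theta D),\,1/\theta]$. Since $\sigma_i\le1/2$,

$$\mathbb E\,\psi(|\xi_i|)=\sigma_i\sqrt{2/\pi}\,\big(1-2e^{-1/(2\sigma_i^2)}\big)\ge\sigma_i/2 .$$

The event $\max_i|\xi_i|>\tau$ has probability at most $2ne^{-\tau^2\theta^2/2}\le1/16$. Replace $x$ by $0$ on this event. By $\psi(t)\le t$ and the Cauchy–Schwarz inequality, this lowers the expectation above by at most $\sigma_i/4$. Taking expectations in (2.4) now gives $\Gamma\ge\sum_i c_i\sigma_i/8$. ∎

## 3. The Totally Unimodular Case

In this section $A$ is totally unimodular. We begin with equal spacings. Let $\mathcal Z$ be the set of $y\in\{0,1\}^n$ with $Ay\equiv0 \pmod 2$.

**Theorem 3.1:** Let (2.1)–(2.3) hold, with all $h_i$ equal. Then

$$\Gamma\ge\tfrac12\max_{y\in\mathcal Z}c^Ty, \tag{3.1}$$

with equality for even data. Moreover $E\le4\Gamma$, and $E\le3\Gamma$ if $A$ is a node-arc incidence matrix.

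**Proof:** Scale so that $h_i=1$, and let $y\in\mathcal Z$. By the Ghouila-Houri theorem [16, Chapter 19], there is an $x$ with $|x|=y$ such that $Ax$ has entries in $\{0,\pm1\}$. These entries are even, so $x\in W$. Applying (2.4) to $\lambda x$ with $\lambda\uparrow1$ gives (3.1).

Conversely, by total unimodularity any $x\in W$ is the mean of a random integer vector $z\in W$ with $\lfloor x\rfloor\le z\le\lceil x\rceil$. If $|x_i|<1$, then $z_i$ is odd with probability $|x_i|$. In all cases this probability is at least $\psi(|x_i|)$. Since $z\bmod 2$ lies in $\mathcal Z$, equality holds in (3.1) for even data.

The polytope $W\cap[-1,1]^n$ is integral, so the vectors in (2.3) may be taken integral. Hence no coordinate vanishes identically on the binary vector space $\mathcal Z$. A uniformly random $y\in\mathcal Z$ therefore has $\mathbb E\,c^Ty=E/2$, and $\Gamma\ge E/4$.

For a network, $\mathcal Z$ consists of the subgraphs with all degrees even. Its convex hull is the set of $y\in[0,1]^n$ that satisfy

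$$y(F)-y(K\setminus F)\le|F|-1$$

for every cut $K$ and every $F\subseteq K$ of odd size [2, 5]. By (2.3), no cut consists of a single arc. It follows that $(2/3,\dots,2/3)$ satisfies these inequalities, both when $|F|=1$ and when $|F|\ge3$. Hence $\Gamma\ge E/3$. ∎

For unequal spacings, a vector with entries $0,\pm s$ no longer suffices, because a step suited to one variable may carry another far past its breakpoints. We use weighted projections instead.

The *matroid of a subspace* is the column matroid of any matrix having that subspace as its row space. The subspace is *regular* if this matroid is regular. The kernel of a totally unimodular matrix is regular, and regularity is preserved when coordinates are dropped or multiplied by non-zero numbers [14]. For a unit vector $w$, let

$$H(w)=\sum_i w_i^2\ln(1/w_i^2).$$

**Theorem 3.2:** If $\Pi$ is the orthogonal projection onto a regular subspace of $\mathbb R^n$, then every unit vector $w\ge0$ satisfies

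$$w^T|\Pi|\,w\le16+30H(w).$$

In particular, the norm of $|\Pi|$ is at most $\Lambda=16+30\ln n$.

The proof is given in the Appendix. The next lemma converts this estimate into a balanced vector.

**Lemma 3.3:** If $W$ is regular and (2.3) holds, then a $D$-balanced vector exists with $D=2\lceil\log_2n\rceil(\Lambda+1)$.

**Proof:** Scale the coordinates so that $h_i=1$. The vectors of coordinate variances of centered Gaussian vectors in $W$ form a closed convex cone. Suppose that this cone misses the box $[D^{-2},1]^n$, and separate the two strictly.

Write the positive coefficients of the separating functional as $\alpha_i^2$ $(i\in I)$ and the negative ones as $-\beta_j^2$ $(j\in J)$, where $\alpha,\beta>0$. We obtain

$$\sum_{i\in I}\alpha_i^2x_i^2\le\sum_{j\in J}\beta_j^2x_j^2\quad(x\in W),\qquad\qquad \|\alpha\|>D\|\beta\|. \tag{3.2}$$

Thus $I$ is non-empty, and by (2.3) so is $J$.

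Let $U=\{(\beta_jx_j)_{j\in J}\mid x\in W\}$. By (3.2) there is a matrix $K$, with $\|K\|\le1$ and $K=0$ on $U^\perp$, such that

$$\alpha_ix_i=\sum_{j\in J}K_{ij}\beta_jx_j\qquad(x\in W,\ i\in I). \tag{3.3}$$

For real $z\ne0$ the subspace $\{(zK\xi,\xi)\mid\xi\in U\}$ is regular. The $I\times J$ block of its projection is $zK(\mathrm{Id}+z^2K^TK)^{-1}$. Using the vectors of (2.3), define

$$Z_{ij}=\frac{\alpha_i\beta_jx^i_j}{\|\alpha\|\,\|\beta\|},\qquad F(z)=\sum_{i,j}Z_{ij}\big[zK(\mathrm{Id}+z^2K^TK)^{-1}\big]_{ij}.$$

Since $|x^i_j|\le1$, Theorem 3.2 gives $|F(z)|\le\Lambda$ for all real $z$. Applying (3.3) with $x=x^i$ gives $F'(0)=\|\alpha\|/\|\beta\|$.

Because $\|Z\|_F\le1$ and $\|K(K^TK)^k\|_F\le\sqrt n$, every Taylor coefficient of $F$ at $0$ has absolute value at most $\sqrt n$. Let $P$ be the Taylor polynomial of degree $d=\lceil\log_2n\rceil$. On $[-\frac12,\frac12]$ we then have

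$$|P|\le\Lambda+\sqrt n\,2^{-d}\le\Lambda+1 .$$

Bernstein's inequality says that a polynomial of degree at most $d$, bounded by $M$ on this interval, has derivative at most $2dM$ at $0$. Hence $\|\alpha\|/\|\beta\|=P'(0)\le D$, contradicting (3.2). ∎

Lemmas 2.3 and 3.3 together give the main result.

**Theorem 3.4:** If $A$ is totally unimodular and (2.1)–(2.3) hold, then

$$\Gamma\ \le\ E\ \le\ 16\,\theta\,\lceil\log_2n\rceil\,(17+30\ln n)\,\Gamma .$$

Note that the factor does not depend on the ratios between the spacings.

One case of Lemma 3.3 is classical. The *tension space* of a graph consists of the vectors $(\varphi_a-\varphi_b)_{ab}$, indexed by the edges, where $\varphi$ is a function on the nodes. It is the kernel of a totally unimodular matrix. In this case (2.3) says that each $h_{ab}$ is a shortest-path distance, and a Gaussian projection of Bourgain's embedding [3] is $O(\log n)$-balanced. For tension spaces, therefore, $E=O(\theta\log n)\,\Gamma$.

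## 4. The General Case

For an arbitrary matrix, a direct construction gives the best possible order.

**Theorem 4.1:** If (2.1)–(2.3) hold, then $E\le8\theta\sqrt n\,\Gamma$.

**Proof:** Let $x=n^{-1/2}\sum_k\zeta_kx^k$, where the $x^k$ are as in (2.3) and the $\zeta_k$ are independent standard normal variables. The variance of $x_i$ is $n^{-1}\sum_k(x^k_i)^2$, which lies in $[h_i^2/n,\ h_i^2]$. Thus $x$ is $\sqrt n$-balanced, and Lemma 2.3 applies. ∎

## 5. Worst-Case Examples

In each example $b=0$ and $f_i(t)=\frac12c_i(t/h_i)^2$, and the bounds $\ell\le-h$ and $u\ge h$ are arbitrary. The data are even and (2.2) holds, so $\Phi$ is given by the right side of (2.4). We will use the inequalities $\psi(t)\le t$ and $\psi(t)\le2-t$.

We first show that (2.3) is needed. Take the constraint $x_1=x_2$, with $h=(1,N)$ and $c=(2,2N)$. Then $\Phi\le(2-|x_1|)+|x_2|=2$, while $E=2N+2$.

**Example A (equal spacings):** Let $h_i=1$ and $c_i=2$. For three parallel arcs the constraint is $x_1+x_2+x_3=0$, and Theorem 3.1 gives $\Gamma=2$, whereas $E=6$.

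If $W$ is the tension space of a simple graph, then (2.3) holds and $\mathcal Z$ is the set of cuts. Hence $\Gamma$ is the size of a maximum cut. For the complete graph on $q$ nodes,

$$E/\Gamma=q(q-1)\big/\lfloor q^2/4\rfloor\ \longrightarrow\ 4 .$$

Both constants of Theorem 3.1 are therefore sharp. It also follows that computing $\Gamma$ is NP-hard, even for totally unimodular constraints and equal spacings.

**Example B (unequal spacings):** We adapt the expander argument of Linial, London and Rabinovich [10]. For some $\eta>0$ there are 3-regular graphs, with arbitrarily large numbers $q$ of nodes, in which at least $\eta|X|$ edges leave each node set $X$ with $|X|\le q/2$ (see [8]). Integrating over the level sets of a function $\varphi$ on the nodes gives

$$\sum_{\text{pairs }ab}|\varphi_a-\varphi_b|\ \le\ \frac q\eta\sum_{\text{edges }ab}|\varphi_a-\varphi_b|. \tag{5.1}$$

Let $r=\lfloor\log_2q\rfloor-3\ge2$, and call a pair of nodes *distant* if its distance is at least $r$. At most $3\cdot2^r\le q/2$ nodes are closer than $r$ to a given node, so there are at least $q^2/4$ distant pairs.

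Introduce a variable for every edge and every distant pair, and let $W$ be the tension space of the graph that they form. Let $h_{ab}$ be the distance between $a$ and $b$ in the original graph. Taking $\varphi$ to be the distance from $b$ verifies (2.3).

Set $c=2$ on distant pairs and $c=2\kappa$ on edges, where $\kappa=q/(\eta r)$. By (5.1),

$$\Phi(x)\ \le\ \frac1r\sum_{\text{distant}}|x_{ab}|+\kappa\sum_{\text{edges}}\big(2-|x_{ab}|\big)\ \le\ \frac{3q^2}{\eta r}.$$

Since $E\ge q^2/2$ and $n\le q^2$, we have $E/\Gamma\ge\eta r/6=\Omega(\log n)$.

**Example C (general equations):** For some $\eta>0$ and all large $q$, there is a $2q\times q$ matrix $Q$ with entries $\pm1$ such that $\|Qy\|_1\ge\eta q\|y\|$ for every $y$ [11]. Let $W=\{(y,Qy)\}$, so that $n=3q$, and let $h_i=1$. Taking $y$ to be a coordinate vector or its negative verifies (2.3).

Set $c=2$ on the first $q$ variables and $c=2\kappa$ on the others, where $\kappa=1/(\eta\sqrt q)$. Since $\|y\|_1\le\sqrt q\,\|y\|\le\kappa\|Qy\|_1$,

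$$\Phi\ \le\ \|y\|_1+\kappa\big(4q-\|Qy\|_1\big)\ \le\ 4\sqrt q/\eta .$$

As $E\ge2q$, we have $E/\Gamma=\Omega(\sqrt n)$, even though the spacings are equal.

## 6. Conclusions

Total unimodularity enters [12] as a means of obtaining integer solutions. The results above show that it also controls the quality of the error bound. For symmetric, attainable breakpoints about an interior solution, no use of the same function values improves that bound by more than a polylogarithmic factor, or by more than 4 when the spacings are equal. For general equations, an improvement of order $\sqrt n$ can occur.

One gap remains in the table of Section 1. For totally unimodular matrices and unequal spacings, we have not determined where the worst case lies between $\log n$ and $\log^2n$. The second logarithm comes from the use of Bernstein's inequality in Lemma 3.3. We have also not treated asymmetric breakpoints or variables at their original bounds.

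## Appendix. Projections onto Regular Subspaces

We use the following standard facts [14]. A matroid is regular if and only if it is binary and representable over $\mathbb R$. A binary matroid has no four-point line as a minor. Two real subspaces with the same binary matroid differ by a non-singular diagonal scaling. Orthogonal complements have dual matroids.

A regular matroid will be called *basic* if it is graphic, cographic, or of rank at most 5. The graphic case of the first lemma is the heat-flow argument of [7]. We give it in full because its entropy form is essential here.

**Lemma A.1:** If $\Pi$ projects onto a subspace with a basic matroid, then $w^T|\Pi|w\le3+2H(w)$ for every unit vector $w\ge0$.

**Proof:** In the graphic case, the subspace is the range of a matrix $B$ with $(B\varphi)_e=d_e(\varphi_a-\varphi_b)$ for each edge $e=ab$. We may assume that no node is isolated and, by continuity, that $w>0$.

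Choose an edge $e$ with probability $w_e^2$, and then choose one of its ends at random. Let $\mu$ be the law of this node, and let $M=\operatorname{diag}(\mu)$. The entropy of $\mu$ is at most $H(w)+\ln2$.

For each node $v$, let $\rho^v(t)=\exp(-tM^{-1}B^TB)M^{-1}e_v$. This is a probability density with respect to $\mu$. For $t>0$ it is positive on the component of $v$ and zero elsewhere. The singular value decomposition of $BM^{-1/2}$ gives

$$\Pi=2\int_0^\infty\sum_v\mu_v\,(B\rho^v)(B\rho^v)^T\,dt .$$

For $r,s>0$ we have $(r-s)^2\le\frac{r+s}2(r-s)(\ln r-\ln s)$. Also, $\rho=\rho^v(t)$ satisfies $\sum_{e=ab}w_e^2(\rho_a+\rho_b)/2=1$. The Cauchy–Schwarz inequality, applied on the component of $v$, therefore gives

$$\big(w^T|B\rho|\big)^2\le\sum_{e=ab}d_e^2(\rho_a-\rho_b)(\ln\rho_a-\ln\rho_b)=-\frac d{dt}\sum_a\mu_a\rho_a\ln\rho_a .$$

The last sum starts at $\ln(1/\mu_v)$ and remains non-negative. Integration yields

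$$w^T|\Pi|w\le2\sum_v\mu_v\ln(1/\mu_v)\le2H(w)+2\ln2 .$$

In the cographic case this estimate applies to $\mathrm{Id}-\Pi$, so the bound increases by at most 1. If the rank is at most 5, then $w^T|\Pi|w\le\|\Pi\|_F\le\sqrt5$. ∎

The next lemma allows a configuration attached along a triangle to be replaced by three non-negative weights.

**Lemma A.2:** Let a finite family of real vectors have a binary matroid, and let it contain vectors with $z_1+z_2+z_3=0$ that span a plane $P$.

(a) If the span of a subfamily contains a non-zero vector of $P$, then it contains some $z_k$.

(b) For any subfamily $X$ there are $\gamma_1,\gamma_2,\gamma_3\ge0$ such that, for every linear functional $y$ on $P$,

$$\min\Big\{\sum_{v\in X}y'(v)^2\ \Big|\ y'\text{ is a linear extension of }y\Big\}=\sum_{k=1}^3\gamma_k\,y(z_k)^2 .$$

**Proof:** (a) Take a minimal counterexample and contract all but one of its elements. The remaining element and $z_1,z_2,z_3$ then form a four-point line, which is impossible.

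(b) The three forms $y(z_k)^2$ are a basis for the quadratic forms in $y$, so only the signs of the $\gamma_k$ are in question. Give weight 1 to the vectors of $X$ and weight $\epsilon>0$ to the rest of the family. The weighted minimum tends to the stated one as $\epsilon\downarrow0$, so it suffices to treat the weighted problem.

Identify the span of the family with $\mathbb R^d$, and let $L$ be the weighted sum of the matrices $vv^T$. In the coordinates $y(z_1),y(z_2)$, the minimum is the quadratic form with matrix $G^{-1}$, where $G_{kl}=z_k^TL^{-1}z_l$. Hence $\gamma_3=-G_{12}/\det G$.

By the Cauchy–Binet formula, $G_{12}\det L$ is a positive combination of the products $\det(z_1,Y)\det(z_2,Y)$, where $Y$ ranges over the independent subfamilies of size $d-1$. The three numbers $\det(z_k,Y)$ sum to zero, and one of them vanishes by (a). Each product is therefore non-positive. Thus $\gamma_3\ge0$, and the other two cases are symmetric. ∎

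We also use Seymour's decomposition theorem [17], in the tree form given in [1, 4]. It associates with every regular matroid a tree having the following properties.

- Each node carries a basic matroid.
- The ground sets at non-adjacent nodes are disjoint.
- The ground sets at adjacent nodes share nothing, or one element that is a loop in neither, or a three-element circuit of both.
- The given matroid results from the corresponding 1-, 2- and 3-sums. That is, one represents the pieces over GF(2), glues their spaces along the spans of the shared sets, and deletes the shared elements.

Splitting this tree at a central node is an idea also used in [1].

**Proof of Theorem 3.2:** Let $W$ be the subspace. We use induction on $n$, the case $n=1$ being clear.

*Step 1: Gluing over the reals.* Represent each piece over $\mathbb R$, with every shared triangle scaled to sum to zero. Attach the pieces one at a time along the tree, so that each new space meets the previous one exactly in the span of the shared set $T$.

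At every stage this gives the same matroid as gluing over GF(2). To see this, let $X_1,X_2$ be subfamilies on the two sides. The rank of their union is the sum of their ranks minus the dimension of

$$(\operatorname{span}X_1\cap\operatorname{span}T)\cap(\operatorname{span}X_2\cap\operatorname{span}T).$$

Each bracket is spanned by the elements of $T$ that it contains. This is evident over GF(2), and over $\mathbb R$ it follows from Lemma A.2(a). The dimension is therefore the same over both fields.

After rescaling the unshared vectors $v_1,\dots,v_n$, we may thus write

$$W=\{(y(v_i))_i\mid y\text{ a linear functional}\}.$$

By construction, a functional on the whole space amounts to functionals on the pieces that agree on the shared sets.

*Step 2: Splitting at a central node.* Give element $i$ the weight $w_i^2$. Choose a node of the tree, called the center, whose removal leaves branches of weight at most $1/2$ each.

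Partition $\{1,\dots,n\}$ into parts $I_j$ as follows. The unshared elements of each branch form one part, possibly empty, and $T_j$ is the set that this branch shares with the center. Each unshared element of the center forms a part by itself, with $T_j=I_j$. The sets $T_j$ then partition the ground set of the center, and $|T_j|\le3$. Let $p_j$ be the weight of $I_j$, and let $H_0=\sum_jp_j\ln(1/p_j)$.

For a branch, let $W_j$ consist of the vectors $(y'(v_i))_{i\in I_j}$ with $y'=0$ on $T_j$. Padded with zeros, it is a subspace of $W$. It is regular, since its matroid is a minor of the glued matroid. For the other parts put $W_j=\{0\}$.

Given a functional $y$ on the span of the center, let $\xi_j(y)$ be the shortest vector $(y'(v_i))_{i\in I_j}$ with $y'=y$ on $T_j$. It depends linearly on $y$ and is orthogonal to $W_j$. Hence $W$ is the orthogonal sum of the $W_j$ and the subspace $W_0=\{(\xi_j(y))_j\}$. The corresponding projections satisfy

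$$\Pi=\Pi_0+\sum_j\Pi_j. \tag{A.1}$$

*Step 3: The center.* There are numbers $\gamma_z\ge0$ such that

$$\|\xi_j(y)\|^2=\sum_{z\in T_j}\gamma_z\,y(z)^2 .$$

This is immediate when $|T_j|\le1$, and it is Lemma A.2(b) when $|T_j|=3$.

Let $W'=\{(\sqrt{\gamma_z}\,y(z))_z\}$, where $z$ ranges over the elements of the center, and let $\Pi'$ be its projection. The matroid of $W'$ is that of the center, with some elements possibly turned into loops. It is therefore basic.

Choose matrices $R_j$ of norm at most 1 that carry $(\sqrt{\gamma_z}\,y(z))_{z\in T_j}$ to $\xi_j(y)$. Their direct sum $R$ maps $W'$ isometrically onto $W_0$, so $\Pi_0=R\,\Pi'R^T$. Consequently the $I_j\times I_k$ block of $\Pi_0$ has Frobenius norm at most $\sum_{z\in T_j,\,z'\in T_k}|\Pi'_{zz'}|$.

Put $w'_z=\sqrt{p_j}$ for $z\in T_j$, so that $\|w'\|^2\le3$. Lemma A.1, applied after normalizing $w'$, gives

$$w^T|\Pi_0|w\ \le\ w'^T|\Pi'|w'\ \le\ 9+6\sum_jp_j\ln(3/p_j)\ \le\ 16+6H_0. \tag{A.2}$$

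*Step 4: The branches.* For $p_j>0$, let $w^j$ be the restriction of $w$ to $I_j$, normalized to unit length. Then

$$H(w)=H_0+\sum_jp_jH(w^j).$$

Each branch has $p_j\le1/2$. Its part is therefore a proper subset of $\{1,\dots,n\}$, and the induction hypothesis applies to $W_j$. The same inequality gives $16p_j\le24p_j\ln(1/p_j)$. By (A.1) and (A.2),

$$w^T|\Pi|w\ \le\ 16+6H_0+\sum_{\text{branches}}p_j\big(16+30H(w^j)\big)\ \le\ 16+30H(w).$$

The bound on the norm follows because $|\Pi|$ is symmetric and non-negative, and $H(w)\le\ln n$. ∎
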